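# Retraction Risk Theorem for Stochastic Empirical Methods with Prescribed Answer Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Mayo-Wilson show that convergent randomized methods cannot improve on Ockham's razor in worst-case expected retractions. Their argument runs through *retractions in probability*: the total drop $r$ in the chances with which a method produces its theories. We determine how far $r$ controls the number of retractions that actually occur, when the chance of each answer on each input is fixed and only the correlations may be chosen. We work in their model, in which the data are not themselves random.

Every method that gives positive chance to at most $d$ theories at a time can be recorrelated so that, in every world, its retraction count has exponential moments no greater than those of a binomial variable with success probability $1/d$ and mean $r+O(1+\sqrt r)$. With no bound on $d$, the same holds with a Poisson variable. The resulting tail exponents are optimal, even among convergent methods, and for $d\ge2$ so is the order $\sqrt r$. For $d=1$, which includes all Ockham methods, the count can be held to $\lceil r\rceil$ with certainty.

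## 1 Introduction

A scientist who is to find the truth must be prepared to take back what she has said. Formal learning theorists ask how often she must do so. Kelly and Mayo-Wilson (2008) use that question to defend Ockham's razor against a very broad class of randomized rivals, whose choices at different times may be correlated in any way. Their lower bounds on the number of retractions are proved for retractions in probability, which occur whenever the chance of producing a theory falls. An inequality then carries the bounds over to expected retractions. The same measure reappears in their work on causal discovery (2010).

Retractions in probability, however, are properties of chances. The retractions that the scientist suffers depend also on how her choices are correlated. Correlating them poorly wastes retractions, as Kelly and Mayo-Wilson observe. The familiar maximal coupling removes that waste on average (see Blum and Burch 2000), but it can be very risky. Suppose that a method keeps chance $3/4$ on one theory and passes the remaining $1/4$ along a succession of short-lived alternatives. Under maximal coupling, one run in four retracts four times as often as the average run. So it is natural to ask:

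> "If the chance of each answer is prescribed, how reliably can the number of actual retractions be kept close to the number of retractions in probability?"

The answer depends on the number $d$ of theories to which the method gives positive chance at one time. Nature can force a binomial tail with success probability $1/d$. We show that, up to a shift of order $\sqrt r$, she can force nothing worse in the sense of exponential moments, however the chances evolve. One recorrelation serves for all worlds and all levels of risk.

The closest earlier results concern online algorithms. Komm, Královič, Královič, and Mömke (2013) turn expected competitive ratios into high-probability ones, at a factor $1+\varepsilon$, for a broad class of problems. Altschuler and Talwar (2018) bound regret and switches with high probability in prediction from experts, using algorithms tuned to the confidence level. Both restart an algorithm when its realized cost grows too large. That need not preserve the prescribed chances, and neither paper identifies exact tail exponents. The randomly refuting opponent in our binomial lower bound is of a standard kind (Borodin, Linial, and Saks 1992). The new contributions are the construction that matches this opponent while preserving every chance, and the lower bound showing that its correction term has the right order.

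## 2 Stochastic Empirical Inquiry

### 2.1 Worlds and Theories

We use the model of Kelly and Mayo-Wilson. A *problem* is a non-empty family $K$ of finite subsets of a countable set of *effects*. A *world* $w$ is an infinite sequence of disjoint sets of effects whose union $S_w$ is in $K$. An *input* $e=w|t$ is a finite initial segment of a world, and $S_e$ is the set of effects it presents.

For $S\in K$, the *theory* $T_S$ says that $S_w=S$. It is *refuted* by $e$ if $S_e\not\subseteq S$. The set $\mathsf{Ans}$ of *answers* consists of the theories and the refusal '?'. The *complexity* $c(w)$ is the greatest $n$ for which $K$ contains a strict chain $S_0\subset\dots\subset S_n=S_w$.

### 2.2 Methods

A *method* $\mathcal M$ assigns to each input $e$ a random answer $\mathcal M_e$. These variables live on one probability space, and the answer to the empty input is not random. No independence is assumed. Taking the current answer as the state makes each such method a countable-state method in Kelly and Mayo-Wilson's sense. Write
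$$p_e(A)=\Pr(\mathcal M_e=A).$$
All probabilities concern the method's own randomness in a fixed world, assessed from the outset of inquiry. Methods need not be computable.

## 3 Methodological Properties

### 3.1 Consistency and Simplicity

Say that $\mathcal M$ is *consistent* if $p_{w|t}(T_{S_w})\to1$ in every world $w$. A theory $T_S$ is *simplest* at $e$ if $S$ is minimal among the members of $K$ containing $S_e$. Say that $\mathcal M$ is *parsimonious* if it gives positive chance only to simplest theories and '?'. It is *Ockham* if it gives positive chance only to uniquely simplest theories and '?'.

### 3.2 Breadth

The *breadth* of $\mathcal M$ is the supremum, over inputs $e$, of the number of theories $T$ with $p_e(T)>0$. The answer '?' is not counted. Thus Ockham methods have breadth at most one.

### 3.3 Twins

Two methods are *twins* if they have the same distribution $p_e$ at every input $e$. Twins agree in all the properties just defined, and have the same chance of error at each stage in each world. They may differ in when and how often they retract.

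## 4 The Risk of Retraction

### 4.1 Retractions and Retractions in Probability

A *retraction* occurs when a theory is followed at the next stage by a different answer. Let $\rho_{\mathcal M,w}$ be the random total number of retractions of $\mathcal M$ in $w$. For summable functions $z,z'$ on $\mathsf{Ans}$, define the *drop*
$$D(z,z')=\sum_{T\neq\,?}\bigl(z(T)-z'(T)\bigr)^+ .$$
The total *retractions in probability* are
$$r_{\mathcal M}(w)=\sum_{t\ge1}D(p_{w|t-1},p_{w|t}).$$
This number is shared by twins.

The chance of retracting in a step from $p$ to $p'$ is at least $D(p,p')$. Hence $\mathsf{Exp}\,\rho_{\mathcal M,w}\ge r_{\mathcal M}(w)$ (Kelly and Mayo-Wilson 2008, Propositions 17–18). The maximally coupled twin attains equality. It keeps answer $A$ with chance $\min\{1,p'(A)/p(A)\}$, and otherwise redraws in proportion to $(p'-p)^+$.

### 4.2 The Benchmark

For a non-negative integer $n$, let $B_d(n)$ be binomial with $dn$ trials and success probability $1/d$. Let $B_\infty(n)$ be Poisson with mean $n$. Then $\log\mathsf{Exp}\,e^{\lambda B_d(n)}=n\Lambda_d(\lambda)$, where
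$$\Lambda_d(\lambda)=d\log\Bigl(1+\frac{e^\lambda-1}{d}\Bigr),\qquad \Lambda_\infty(\lambda)=e^\lambda-1 .$$
For $\lambda\ge0$ we have $\lambda\le\Lambda_d(\lambda)\le e^\lambda-1$. For finite $d$ we also have $\Lambda_d(\lambda)\le d\lambda$.

### 4.3 General Retraction Risk Theorem

**Theorem 1 (Retraction Risk).** *There is an absolute constant $C$ for which the following hold.*

1. *Let $d\in\{1,2,\dots,\infty\}$. Every method $\mathcal M$ of breadth at most $d$ has a twin $\mathcal M^*$ such that, for every world $w$ with $r=r_{\mathcal M}(w)<\infty$ and every $\lambda\ge0$,*
$$\log\mathsf{Exp}\,e^{\lambda\rho_{\mathcal M^*,w}}\le\Lambda_d(\lambda)\bigl(r+C(1+\sqrt r)\bigr).$$

2. *Let $d,n\ge1$ be finite. There is a finite problem with a consistent, parsimonious method $\mathcal M$ of breadth $d$ such that $r_{\mathcal M}(w)\le c(w)\le n+1$ in every world. Moreover, for each twin $\mathcal M^*$ and each nondecreasing $f\ge0$, some world $w$ satisfies*
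$$\mathsf{Exp}\,f(\rho_{\mathcal M^*,w})\ge\mathsf{Exp}\,f(B_d(n)).$$

**Proof.** For (1), run the sampler of Proposition 3 on $p_{e|0},p_{e|1},\dots,p_e$, using one random seed for all inputs $e$. Let $\mathcal M^*_e$ be its last answer. This defines a twin. The bound holds for the retractions through each finite stage, and monotone convergence gives it for the total. Statement (2) is Proposition 4. □

Every consistent method has worst-case retractions in probability at least $k$ over the worlds of complexity $k$, if there are any (Kelly and Mayo-Wilson 2008, Proposition 20). So the method in (2) is minimax by that measure in every complexity class, as judged at the outset. Yet each of its twins risks $dn$ retractions. An Ockham method that produces $T_{S_e}$ when $S_e\in K$, and '?' otherwise, never exceeds $n+1$.

### 4.4 Exact Tail Exponents

Define
$$P_d(r,x)=\sup_{K,\mathcal M}\ \inf_{\mathcal M^*}\ \sup_w\ \Pr(\rho_{\mathcal M^*,w}\ge x).$$
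Here $\mathcal M$ ranges over consistent methods of breadth at most $d$ with $r_{\mathcal M}\le r$ in all worlds, and $\mathcal M^*$ ranges over the twins of $\mathcal M$.

**Corollary 1.** *For $2\le d\le\infty$ and $1<\alpha<d$,*
$$\lim_{r\to\infty}-\frac1r\log P_d(r,\alpha r)=
\begin{cases}\alpha\log\alpha+(d-\alpha)\log\dfrac{d-\alpha}{d-1}&\text{if }d<\infty,\\[2mm]
\alpha\log\alpha-\alpha+1&\text{if }d=\infty.\end{cases}$$
*For finite $d$, the twin in Theorem 1(1) almost surely makes at most $d(r+C(1+\sqrt r))$ retractions, and the leading factor $d$ cannot be reduced.*

**Proof.** The right side is $I_d(\alpha)=\sup_{\lambda\ge0}(\lambda\alpha-\Lambda_d(\lambda))$. Theorem 1(1) and Markov's inequality show that the lower limit is at least $I_d(\alpha)$.

For finite $d$, apply Theorem 1(2) with $n=\lfloor r\rfloor-1$ and an indicator function $f$. By Cramér's theorem, $-n^{-1}\log\Pr(B_d(n)\ge\alpha' n)\to I_d(\alpha')$ for $1<\alpha'<d$. Letting $\alpha'\downarrow\alpha$ shows that the upper limit is at most $I_d(\alpha)$. For infinite breadth, use $P_\infty\ge P_d$ and $I_d(\alpha)\to I_\infty(\alpha)$.

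The almost sure bound follows from $\Lambda_d(\lambda)\le d\lambda$ on letting $\lambda\to\infty$. The factor is optimal because $\Pr(B_d(n)=dn)>0$. □

## 5 Strengthened Retraction Risk Theorems

### 5.1 The Correction Term

The term $\sqrt r$ can be dropped for Ockham methods. It becomes necessary as soon as a method may divide its chances between two theories, even if we ask only for the weaker Poisson bound.

**Theorem 2 (Sharp Correction).**

1. *Every method of breadth at most one has a twin that, in each world with $r=r_{\mathcal M}(w)<\infty$, retracts at most $\lceil r\rceil$ times, and $r$ times in expectation.*

2. *Let $k$ be a positive multiple of $120$. There is a finite problem with a consistent, parsimonious method $\mathcal M$ of breadth two such that $r_{\mathcal M}\le k^2+1$ in all worlds, with the following property. If a twin $\mathcal M^*$ and a number $G\ge0$ satisfy*
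$$\log\mathsf{Exp}\,e^{\lambda\rho_{\mathcal M^*,w}}\le(e^\lambda-1)\bigl(r_{\mathcal M}(w)+G\bigr)\tag{1}$$
*for all $w$ and all $\lambda\ge0$, then $G\ge k/240-1/4$.*

**Proof.** The first statement is an instance of systematic sampling (Madow 1949). Draw $U$ uniformly from $[0,1)$. At stage $t$, let $r_t$ be the accumulated drop and let $q_t$ be the chance of producing a theory. Produce that theory if $U+\mathbb Z$ meets $[r_t,r_t+q_t)$, and produce '?' otherwise. The chances are as prescribed.

If the same theory has positive chance at stages $t-1$ and $t$, then $r_t+q_t\ge r_{t-1}+q_{t-1}$. Otherwise $r_t=r_{t-1}+q_{t-1}$. In either case, a retraction at $t$ requires $U+\mathbb Z$ to meet $[r_{t-1},r_t)$. So the retractions number at most $|(U+\mathbb Z)\cap[0,r)|$, which is at most $\lceil r\rceil$ and has mean $r$. Section 4.1 gives the reverse inequality for the mean.

The second statement is Proposition 5. □

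### 5.2 Foresight

No single world is responsible for the binomial risk. The risk arises because one twin must serve in all of them.

**Theorem 3 (Foresight).** *For each method $\mathcal M$ and each world $w$ with $r=r_{\mathcal M}(w)<\infty$, some twin, depending on $w$, almost surely retracts at most $\lceil r\rceil+2$ times in $w$.*

**Proof.** It suffices to couple the answers along $w$, since the others may be drawn independently. Let $Q$ be the law of the maximally coupled answer sequence. Its retraction count $\rho$ has mean $r$, so $Q$ is carried by the countably many eventually constant sequences.

Leave sequences with $\rho=r$ alone. If any mass remains, let $s=\mathsf{Exp}_Q(\rho-r)^+=\mathsf{Exp}_Q(r-\rho)^+$. Give each pair of sequences $a,b$ with $\rho(a)>r>\rho(b)$ the weight $Q(a)Q(b)(\rho(a)-\rho(b))/s$. Within that pair, choose $a$ with chance
$$\beta=\frac{r-\rho(b)}{k},\qquad\text{where }k=\rho(a)-\rho(b).$$
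This mixture reproduces $Q$, so it suffices to treat one pair.

For $1\le i\le k$, let $t_i$ be the first stage by which $a$ has retracted $i$ more times than $b$. Cut time just before each $t_i$, obtaining $k+1$ blocks. The sequence $b$ does not retract across a cut, and inside each block the two sequences retract equally often.

Round $\beta(k+1)$ at random to an adjacent integer $\ell$ with the same mean. Arrange the blocks in a cycle and choose $\ell$ consecutive ones, starting at a uniformly random block. Follow $a$ on those blocks and $b$ on the rest. (Splicing along an arc is in the spirit of Stromquist and Woodall 1985.) Each stage follows $a$ with chance $\beta$, as required. At most $\ell+1$ cuts adjoin a chosen block, so the retractions number at most
$$\rho(b)+\ell+1\le\lceil r+\beta\rceil+1\le\lceil r\rceil+2.\qquad\square$$

## 6 Subsidiary Concepts and Lemmas

### 6.1 Profiles and Samplers

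A *profile* is a finite or infinite sequence $p_0,p_1,\dots$ of probability distributions on $\mathsf{Ans}$. Its breadth is defined as before, and $r_t=\sum_{i=1}^tD(p_{i-1},p_i)$. A *sampler* produces answers $Y_t$ with distributions $p_t$, where $Y_t$ depends only on $p_0,\dots,p_t$ and a random seed. Let $N_t$ count its retractions through stage $t$.

A sampler may insert stages that it merely simulates. Deleting them afterwards cannot increase the count: if $Y_s$ is a theory and $Y_t\ne Y_s$ for some $t>s$, then a retraction occurs in between.

Write $\|\cdot\|$ for the $\ell^1$ norm. We shall use
$$D(z+y,z'+y')\le D(z,z')+D(y,y'),\qquad D(y,y')\le\|y-y'\|.$$

### 6.2 Counters

We control retractions by a counter that rises whenever a retraction occurs. It is enough to specify the joint distribution of counter and answer at each stage. For a distribution $\mu$ on $\mathbb Z\times\mathsf{Ans}$, write $\mu_j=\mu(j,\cdot)$ for its *level* $j$, and put $G_j(\mu)=\sum_{i>j}\|\mu_i\|$.

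**Proposition 1.** *Let $\mu,\mu'$ be such distributions, and suppose that*
$$D(\mu_j,\mu'_j)\le G_j(\mu')-G_j(\mu)\quad\text{for all }j.\tag{2}$$
*Then there is a random transition from $(V,Y)\sim\mu$ to $(V',Y')\sim\mu'$ such that $V'\ge V$, and such that $V'>V$ whenever $Y$ is a theory and $Y'\ne Y$.*

**Proof.** In a state $(j,T)$, where $T$ is a theory, mark the run with chance $(\mu_j(T)-\mu'_j(T))^+/\mu_j(T)$. Let $\widetilde V=V+1$ on marked runs, and $\widetilde V=V$ on the others. Then
$$\Pr(\widetilde V>j)=G_j(\mu)+D(\mu_j,\mu'_j)\le G_j(\mu').$$
By the quantile coupling, we can draw $V'\ge\widetilde V$ with $\Pr(V'>j)=G_j(\mu')$ for all $j$.

If $V'=V$ and $Y$ is a theory, keep $Y$. Let $s_j(T)$ be the chance that $T$ is kept in this way with $V'=j$, and put $s_j(?)=0$. These runs are unmarked, so $s_j\le\mu'_j$. The other runs with $V'=j$ have total chance $\|\mu'_j-s_j\|$. On them, draw $Y'$ in proportion to $\mu'_j-s_j$. □

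### 6.3 The Benchmark at Real Times

Fix $d$. For real $x\ge0$, let $B(x)$ be Poisson with mean $x$ if $d=\infty$. If $d$ is finite and $n/d\le x\le(n+1)/d$, let $B(x)$ be the sum of $n$ Bernoulli variables of mean $1/d$ and one of mean $x-n/d$, all independent. In both cases $B(x)$ has mean $x$ and variance at most $x$, and
$$\log\mathsf{Exp}\,e^{\lambda B(x)}\le\Lambda_d(\lambda)(x+1)\qquad(\lambda\ge0).\tag{3}$$
For $j\in\mathbb Z$ define
$$b_j(x)=\Pr(B(x)\ge j),\qquad u_j(x)=\mathsf{Exp}\,(B(x)-j)^+=\sum_{i>j}b_i(x).$$
Both functions are nondecreasing and $1$-Lipschitz in $x$. If $d=\infty$, the derivative of $u_j$ is $b_j$. If $d$ is finite, both are linear on $[n/d,(n+1)/d]$, and there $u_j$ has slope $b_j(n/d)$.

## 7 Upper Loss Bounds

One would like the counter to be independent of the answer, so that nature cannot single out the unlucky runs. That fails at the lowest level, because a run that has just retracted cannot have the lowest count. We therefore allow the lowest level to carry the wrong distribution of answers. The discrepancy is spread over many higher levels, where a slight acceleration of the counter pays for it.

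**Proposition 2.** *Let $W\ge200$ be an integer. There is a sampler for profiles of breadth at most $d$ and total drop at most $W^2$ such that, for all $t$ and all $\lambda\ge0$,*
$$\log\mathsf{Exp}\,e^{\lambda N_t}\le\Lambda_d(\lambda)(r_t+170W).$$

**Proof.** At each stage we construct, from the profile so far, a distribution $\mu$ with answer marginal $p$. Successive distributions will satisfy (2).

**Step 1: The clock.** Replace each step from $p$ to $p'$ by two line segments. The first lowers each theory's chance to $\min\{p(T),p'(T)\}$ and gives the difference to '?'. The second transfers chance from '?' to theories until $p'$ is reached. Inserting stages anywhere on these segments preserves the total drop and the bound on breadth.

Let $r$ be the accumulated drop and $L$ the accumulated $\ell^1$ length of this path. The total chance transferred to theories is at most $r+1$, so $L\le4r+2$. Define the *clock*
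$$x=r+\frac{40}{W}L,\qquad\text{so that}\qquad x\le r+161W\le2W^2.\tag{4}$$

For $j\ge-6W$, let $\xi_j$ be the least $x$ with $u_j(x)=6W$. These numbers increase strictly from $\xi_{-6W}=0$ to infinity. Insert a stage whenever the clock reaches some $\xi_j$. Also insert one whenever it reaches a multiple of $1/d$, or an integer if $d=\infty$. Each original step acquires only finitely many stages.

From now on, consider one step of the refined profile. Primes denote values at its end. Put $\delta=D(p,p')$ and $v=\|p'-p\|$. Since $\delta\le v/2$,
$$x'-x=\delta+\frac{40}{W}v\le\min\{v,1\}.$$
If $d$ is finite, the step lies within a *phase* $[n/d,(n+1)/d]$, and we put $x^\circ=n/d$. If $d=\infty$, put $x^\circ=x$. Let $a_j=b_j(x^\circ)$. In either case $x^\circ\ge x'-1$, and Section 6.3 gives
$$u_j(x')-u_j(x)\ge a_j\Bigl(\delta+\frac{40}{W}v\Bigr).\tag{5}$$

**Step 2: The layers.** We define measures $H_j$ on $\mathsf{Ans}$, for $j\in\mathbb Z$, such that
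$$\|H_j\|=b_j(x),\quad a_jp\le H_j\le p,\quad D(H_j,H'_j)\le a_j\delta,\quad \|H'_j-H_j\|\le3v.\tag{6}$$
The first two properties are to hold at both ends of the step. If $d=\infty$, take $H_j=b_j(x)p$. Then (6) follows from the monotonicity and Lipschitz property of $b_j$.

Suppose that $d$ is finite. Let $h=(n+1)/d-x$ be the time left in the phase, and define
$$\kappa(T)=(p(T)-h)^+,\qquad \kappa(?)=p(?).$$
So $\kappa(T)$ is the part of the chance of $T$ that is sure to survive the phase. The bound on breadth gives
$$\|\kappa\|\ge1-dh=dx-n.$$
Moreover $D(\kappa,\kappa')=0$, since $p(T)$ falls by at most $\delta$ while $h$ falls by at least $\delta$.

Start the phase with the measure $\nu=0$. Use Proposition 6 to maintain $\nu\le\kappa$ with $\|\nu\|=dx-n$. Only $\kappa(?)$ can fall, and it falls by at most $v/2$. Hence
$$D(\nu,\nu')=0,\qquad\|\nu'-\nu\|\le v+d(x'-x)\le2dv.$$
Put $g_j=b_j((n+1)/d)-a_j$. These numbers are non-negative and sum to $1/d$. Define
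$$H_j=a_jp+g_j\nu .$$
All of (6) now follows. At the end of the phase $\nu\le p$ and $\|\nu\|=1$, so $\nu=p$. Beginning the next phase with $\nu=0$ therefore leaves every $H_j$ unchanged.

**Step 3: The floor.** The step lies in some interval $[\xi_{m-1},\xi_m]$, on which $u_m\le6W\le u_{m-1}$. Thus $0\le6W-u_m\le b_m$ there. Use Proposition 6 again to maintain a measure
$$z\le H_m\qquad\text{with}\qquad\|z\|=6W-u_m(x).$$
Initially $m=1-6W$ and $z=H_m=p_0$. By (5), (6), and Proposition 6,
$$D(z,z')\le u_m(x')-u_m(x),\qquad\|z'-z\|\le7v.\tag{7}$$

Set $y_j=H_j$ for $j>m$, set $y_m=z$, and set $y_j=0$ for $j<m$. When the clock reaches $\xi_m$ we have $z=0$. We then increase $m$ by one and take the whole of the new $H_m$ as $z$. This has the required mass and leaves every $y_j$ unchanged.

The measures $y_j$ have total mass $6W$. Their mass above level $j$ is $\min\{6W,u_j(x)\}$.

**Step 4: The discrepancy.** Define the signed measure
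$$Q=\sum_jy_j-6Wp=z-\|z\|p+R,\qquad R=\sum_{j>m}\bigl(H_j-b_j(x)p\bigr).$$
If $d=\infty$, then $R=0$. Otherwise $R=\gamma(\nu-\|\nu\|p)$, where $\gamma=\sum_{j>m}g_j\le1/d$ is constant during the step. In that case $\|R'-R\|\le(2dv+dv+v)/d$. So in both cases
$$R\le p,\qquad\|R'-R\|\le4v.$$
The term $\|z\|p$ changes by at most $2v$ in norm. Since $z\le p$ and the values of $Q$ sum to zero, we obtain
$$Q\le2p,\qquad\|Q\|\le4,\qquad\|Q'-Q\|\le13v.\tag{8}$$

**Step 5: The correction.** Let $\varphi_j(x)$ be $1/W$ times the length of
$$[j,j+1]\cap[x-4W,\;x-3W].$$
Then $\sum_j\varphi_j=1$ and $0\le\varphi_j\le1/W$, and $\varphi_j$ changes by at most $v/W$ during the step.

Call $j$ *active* if $\varphi_j$ is positive at either end of the step. An active $j$ satisfies $x-4W-1<j<x'-3W$. We claim that
$$j>m\quad\text{and}\quad a_j\ge\tfrac12\qquad\text{for active }j.\tag{9}$$
By (4), the variances of $B(x)$ and $B(x^\circ)$ are at most $2W^2$. Therefore
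$$u_{j-1}(x)\le(x-j+1)^++\mathsf{Exp}\,|B(x)-x|\le4W+2+\sqrt2\,W<6W\le u_{m-1}(x),$$
which gives $j>m$. Also $j\le x^\circ-2W$, so Chebyshev's inequality gives $a_j\ge1/2$.

Now define
$$\mu_j=\frac{y_j-\varphi_j(x)Q}{6W}.$$
This is non-negative, because at an active level $y_j\ge p/2$ and $\varphi_jQ\le2p/W$. By the definition of $Q$, we have $\sum_j\mu_j=p$. Since the values of $Q$ sum to zero,
$$G_j(\mu)=\min\Bigl\{1,\frac{u_j(x)}{6W}\Bigr\}.\tag{10}$$

**Step 6: The counter condition.** We check (2). For $j<m$, both sides vanish. For $j=m$, it is the first part of (7). For inactive $j>m$, it follows from (5) and (6). For active $j$, use (6), (8), (9), and (5) in turn:
$$
\begin{aligned}
6W\,D(\mu_j,\mu'_j)&\le a_j\delta+\|\varphi_j(x')Q'-\varphi_j(x)Q\|\\
&\le a_j\delta+\frac{13v+4v}{W}\\
&\le a_j\Bigl(\delta+\frac{40}{W}v\Bigr)\\
&\le u_j(x')-u_j(x).
\end{aligned}
$$
So Proposition 1 yields a sampler with a counter $V_t$. As $V_0>-6W$, we have $N_t\le V_t+6W$.

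**Step 7: The moments.** Let $x$ be the clock at stage $t$, and let $\lambda>0$. By (10),
$$
\begin{aligned}
\mathsf{Exp}\,e^{\lambda V_t}&=\sum_{j\in\mathbb Z}(e^{\lambda(j+1)}-e^{\lambda j})\Pr(V_t>j)\\
&\le\frac1{6W}\,\mathsf{Exp}\sum_{j\in\mathbb Z}(e^{\lambda(j+1)}-e^{\lambda j})(B(x)-j)^+\\
&=\frac1{6W}\,\mathsf{Exp}\sum_{i\le B(x)}e^{\lambda i}
=\frac{\mathsf{Exp}\,e^{\lambda B(x)}}{6W(1-e^{-\lambda})}.
\end{aligned}
$$
For $\lambda\ge1/W$ the last denominator is at least one. Then (3), (4), and $\lambda\le\Lambda_d(\lambda)$ give
$$\log\mathsf{Exp}\,e^{\lambda N_t}\le6W\lambda+\Lambda_d(\lambda)(x+1)\le\Lambda_d(\lambda)(r_t+168W).$$
For $0\le\lambda<1/W$, apply Jensen's inequality to the bound at $1/W$. Since $W\Lambda_d(1/W)\le1+1/W$ and $r_t\le W^2$,
$$\log\mathsf{Exp}\,e^{\lambda N_t}\le\lambda\Bigl(1+\frac1W\Bigr)(r_t+168W)\le\Lambda_d(\lambda)(r_t+170W).\qquad\square$$

The usual doubling device removes the need to know the total drop in advance.

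**Proposition 3.** *With $C=10^5$, there is a sampler for all profiles of breadth at most $d$ such that, for all $t$ and all $\lambda\ge0$,*
$$\log\mathsf{Exp}\,e^{\lambda N_t}\le\Lambda_d(\lambda)\bigl(r_t+C(1+\sqrt{r_t})\bigr).$$

**Proof.** Let $W_i=200\cdot2^i$ and $t_0=0$. Let $t_{i+1}$ be the first $t$, if any, with $r_t-r_{t_i}>W_i^2$. On the stages in $[t_i,t_{i+1})$, run the sampler of Proposition 2 with parameter $W_i$ and a fresh seed.

The times $t_i$ depend only on the profile, so these runs are independent. Each restart adds at most one retraction. If $t$ lies in run $I$, then $W_I\le\max\{200,2\sqrt{r_t}\}$. Adding the logarithmic moment bounds gives the claim, because
$$\sum_{i\le I}(170W_i+1)\le342W_I\le C(1+\sqrt{r_t}).\qquad\square$$

## 8 Lower Loss Bounds

In both examples we specify only the distributions $p_e$. They can be realized by independent draws. The answer to the empty input is '?'.

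**Proposition 4.** *The problem and method described in Theorem 1(2) exist.*

**Proof.** Let $A=\{1,\dots,dn+d\}$. Take further effects $o_1,\dots,o_{n+1}$, and put $O_i=\{o_1,\dots,o_i\}$. Define
$$K=\{O_0,\dots,O_n\}\cup\{O_{n+1}\cup(A\setminus\{a\}):a\in A\}.$$
Worlds with effect set $O_i$ have complexity $i$, and all other worlds have complexity $n+1$. Write $T_a$ for the theory of complexity $n+1$ that omits $a$.

If the first datum does not contain $o_{n+1}$, let $\mathcal M$ produce $T_{S_e}$ when $S_e\in K$, and '?' otherwise. It then retracts at most once for each proper subset of $S_w$ in $K$, and there are $c(w)$ of those.

If the first datum contains $o_{n+1}$, only theories $T_a$ remain. While at least $d$ of them are unrefuted, let $\mathcal M$ be uniform on the $d$ with least indices. When fewer remain, let it produce the survivor if there is only one, and '?' otherwise. While $\mathcal M$ stays uniform, at most $dn$ theories are refuted, each at a cost of at most $1/d$. The remaining drop is at most one. Thus $r_{\mathcal M}(w)\le c(w)$ in all worlds. The method is consistent and parsimonious, and has breadth $d$.

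Now fix any twin, and choose a world at random, independently of it. Present $O_{n+1}$ first. Then, $dn$ times, present one of the $d$ least unpresented members of $A$, chosen uniformly. Finish by presenting all remaining members but the greatest, and then nothing more.

Only finitely many inputs arise before the finishing step. Outside a null set of its sample points, the twin produces one of the $d$ prescribed theories on each of those that is non-empty. Fix such a sample point. Conditionally on the earlier choices, each of nature's $dn$ choices refutes the current theory with chance exactly $1/d$. Each such refutation forces a retraction. The number of these refutations therefore has the law of $B_d(n)$.

By Fubini's theorem, the average of $\mathsf{Exp}\,f(\rho_{\mathcal M^*,w})$ over these finitely many worlds is at least $\mathsf{Exp}\,f(B_d(n))$. Some world attains at least the average. □

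The second example forces a trade-off. To keep any one run from retracting too often, a twin must keep bringing fresh runs to the short-lived theories. Each recruit gives up a theory that it could have kept.

**Proposition 5.** *The problem and method described in Theorem 2(2) exist.*

**Proof.** Let $n=4k^2$. The effects are $0,1,\dots,n+1$, and $K$ consists of the sets omitting exactly one effect. Write $T_a$ for the theory that omits $a$.

While $T_0$ and some other theory are unrefuted, give chance $3/4$ to $T_0$ and chance $1/4$ to the unrefuted $T_a$ with least $a\ge1$. Otherwise produce the survivor if there is only one, and '?' if there are several. This method is consistent and parsimonious, has breadth two, and satisfies $r_{\mathcal M}\le n/4+1$.

Suppose that a twin satisfies (1), and put $G'=G+1/4$. We may assume $G'\le k$. For $0\le t\le n$, let $N_t$ count its retractions along the input
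$$e_t=(\emptyset,\{1\},\dots,\{t\}).$$
Following $e_t$ by $\{t+1,\dots,n+1\}$, and then by nothing more, gives a world with $r_{\mathcal M}=(t+1)/4$. Hence
$$\log\mathsf{Exp}\,e^{\lambda N_t}\le(e^\lambda-1)(t/4+G').\tag{11}$$

Put $Z_t=N_t-t/4$. At each step from $e_{t-1}$ to $e_t$, a theory other than $T_0$ is retracted with chance exactly $1/4$. So $\mathsf{Exp}\,Z_t$ is the expected number of retractions of $T_0$ along $e_t$. In particular it is non-negative. Jensen's inequality and (11), with $\lambda\downarrow0$, give
$$\mathsf{Exp}\,Z_n\le G'.\tag{12}$$

Next take $\lambda=1/k$ in (11). Since $e^\lambda-1\le\lambda+\lambda^2$, we obtain $\mathsf{Exp}\,e^{Z_t/k}\le e^3$. Using $y^+\le e^{y-1}$ and $\mathsf{Exp}\,Z_t\ge0$,
$$\mathsf{Exp}\,|Z_t|\le2\,\mathsf{Exp}\,Z_t^+\le2e^2k\le15k.$$
Let $\ell=480k$, and suppose $t+\ell\le n$. If $N_{t+\ell}=N_t$, then $|Z_t|+|Z_{t+\ell}|\ge120k$. By Markov's inequality, that has chance at most $1/4$.

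The twin holds $T_0$ at $e_t$ with chance $3/4$. So, with chance at least $1/2$, it holds $T_0$ at $e_t$ and retracts it within the next $\ell$ steps. There are $n/\ell=k/120$ disjoint intervals of that length. Thus $\mathsf{Exp}\,Z_n\ge k/240$, and (12) gives $G\ge k/240-1/4$. □

## 9 A Basic Lemma

The following fact was used twice in Section 7 to keep a measure under a moving ceiling.

**Proposition 6.** *Let $z,\kappa,\kappa'$ be finite non-negative measures on $\mathsf{Ans}$ with $z\le\kappa$, and let $0\le s\le\|\kappa'\|$. There is a non-negative measure $z'\le\kappa'$ of mass $s$, determined by these data, such that*
$$D(z,z')\le\max\{D(\kappa,\kappa'),\ \|z\|-s\},$$
$$\|z'-z\|\le2\|(\kappa-\kappa')^+\|+\bigl|s-\|z\|\bigr|.$$

**Proof.** Let $z^\circ=\min\{z,\kappa'\}$. If $\|z^\circ\|\ge s$, scale $z^\circ$ down to mass $s$. Then $z'\le z$, so $D(z,z')\le\|z'-z\|=\|z\|-s$.

Otherwise add to $z^\circ$ the multiple of $\kappa'-z^\circ$ that brings its mass to $s$. Then $z^\circ\le z'\le\kappa'$ and $z-z^\circ\le(\kappa-\kappa')^+$. Hence $D(z,z')\le D(\kappa,\kappa')$, and
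$$\|z'-z\|\le\|z-z^\circ\|+\|z'-z^\circ\|=2\|z-z^\circ\|+s-\|z\|.\qquad\square$$
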